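# Functional Sequential Treatment Allocation with Mismeasured Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A policy maker assigns one of $K$ treatments to each of $n$ successive individuals and ranks treatments by a functional of their outcome distributions. Every outcome is recorded with an independent error of unknown law. Such errors are harmless when the target is the mean, and we ask for which other Lipschitz targets this is so. Under a mild non-saturation condition, the minimax regret is either of order $\sqrt{Kn}$ or linear in $n$. The first case occurs exactly for monotone transformations of functionals that are additive under convolution, to which a function of the mean may be added if the errors are centered. Our main result determines all Lipschitz additive functionals, with no monotonicity assumption. They correspond one-to-one to the real entire functions that vanish at zero and grow subexponentially on every vertical strip. Kolm welfare and mean–variance targets can thus be learned at the error-free rate, whereas Gini welfare cannot be learned at all.

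**JEL Classification:** C18, C44, D63.

**Keywords:** Sequential Treatment Allocation, Measurement Error, Additive Statistics, Minimax Regret.

## 1 Introduction

The outcomes of a treatment program are seldom recorded exactly. Earnings are misreported, and instruments drift. If the errors are unrelated to the treatments, they shift all mean outcomes equally, and a policy maker who targets the mean can disregard them. Kock, Preinerstorfer and Veliyev (2018), henceforth KPV, show that with exact records every target that is Lipschitz in the Kolmogorov distance can be learned about as fast as the mean. We ask which of these targets can still be learned from inexact records.

Not all can. Consider Gini welfare, $\mathbb EY-\frac12\mathbb E|Y-Y'|$ with $Y'$ an independent copy of $Y$. Let treatment 1 pay $\pm1$ with equal probabilities and let treatment 2 pay $-3/8$. Their welfare is $-1/2$ and $-3/8$. Adding an independent fair $\pm1$ coin to both changes these values to $-3/4$ and $-7/8$. Which treatment is best therefore depends on whether the extra coin is a recording error or part of the outcome, and no amount of data can tell.

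Functionals that are additive over independent sums are immune to this problem. Theorem 3.2 lists all of them that satisfy the Lipschitz condition of KPV. Its proof rests on one observation. On a lattice, an additive functional is a sum of contributions from the roots of the probability generating function, and the Lipschitz condition forces the contribution to be a *harmonic* function of the root.

Theorem 4.1 shows that essentially no other target can be learned, and that there are only two possible regret rates. Corollary 4.3 specializes this to targets obeying the Pareto or the Pigou–Dalton principle. Finally, Theorem 5.1 allows for covariates and for error laws that vary arbitrarily across individuals.

### 1.1 Related literature

Bandit problems with distributional targets are studied by KPV, Kock et al. (2020, 2022) and Cassel et al. (2018), all with exactly observed outcomes. Chesher and Schluter (2002) approximate the effect of small measurement errors on given welfare measures. For the mean, Krishnamurthy et al. (2018) remove arbitrary common shocks by randomization. Section 5 combines that idea with successive elimination (Even-Dar et al., 2006; Perchet and Rigollet, 2013).

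The closest work is Mu et al. (2024). They prove that every normalized additive statistic of bounded random variables that is monotone in first-order dominance is a mixture of exponential certainty equivalents, and they apply this to preferences that are invariant to background risk. Mu et al. (2021) prove an analogue for divergences, and Goovaerts et al. (2004) obtain a precursor under a stronger monotonicity axiom. Without monotonicity, Mattner (1999) shows that the only continuous additive functionals on the laws with all moments finite are linear combinations of cumulants. His domain excludes the Kolm indices.

Theorem 3.2 needs neither monotonicity nor unbounded distributions, and its class contains both the cumulants and the Kolm indices. It does need a modulus of continuity, which Mu et al. (2024) do not. Part 1 of Corollary 4.3 is in substance their theorem for Lipschitz functionals, with a different proof.

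## 2 Sequential treatment allocation with mismeasured outcomes

### 2.1 Notation

We identify distributions with their cdfs. Let $\mathscr D_w$ be the set of distributions on $[-w,w]$, equipped with the Kolmogorov distance $\|\cdot\|_\infty$, and let $\mathscr D=\bigcup_{w>0}\mathscr D_w$. We write $*$ for convolution, $\delta_y$ for the point mass at $y$, $\mu(F)$ for the mean and $\mathrm{TV}$ for the total variation distance. Furthermore,
$$M_F(z)=\int e^{zy}\,dF(y),\qquad \kappa_F=\log M_F .$$
The constant $c$ may change from line to line.

### 2.2 Setup

The potential outcomes $(Y_{1,t},\dots,Y_{K,t})$, $K\ge2$, are i.i.d. across individuals $t$, with marginals $F^1,\dots,F^K$. After assigning treatment $\pi_t$, the policy maker sees only
$$Z_t=Y_{\pi_t,t}+\xi_t .$$
The errors $\xi_t$ are i.i.d., independent of the potential outcomes, and have an unknown law $G\in\mathscr N$. We treat two cases together: *unrestricted* errors, $\mathscr N=\mathscr D$, and *centered* errors, $\mathscr N=\{G\in\mathscr D:\mu(G)=0\}$.

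A policy may use past records, external randomization and the horizon. Given a target $\mathsf T:\mathscr D\to\mathbb R$, its regret refers to the true outcomes:
$$R_n(\pi)=\sum_{t=1}^n\Big(\max_i\mathsf T(F^i)-\mathsf T(F^{\pi_t})\Big),\qquad \mathcal R_n(w)=\inf_\pi\sup\mathbb E R_n(\pi).$$
The supremum is over $F^1,\dots,F^K\in\mathscr D_w$ and $G\in\mathscr N\cap\mathscr D_w$.

**Assumption 2.1.** *For every $w$ there is a $C_w$ such that $|\mathsf T(F)-\mathsf T(F')|\le C_w\|F-F'\|_\infty$ for all $F,F'\in\mathscr D_w$.*

This is the Lipschitz condition of KPV, imposed on every bounded range and without restrictions on the distributions. It holds for the absolute Gini, Schutz and Kolm indices and their welfare measures, but not for quantiles.

**Assumption 2.2.** *There is an $E\in\mathscr N$ such that for every $F\in\mathscr D$ some $H\in\mathscr N$ satisfies $\mathsf T(F*H*E)\ne\mathsf T(F*H)$.*

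**Remark 2.3.** Assumption 2.2 says that $\mathsf T$ never saturates, that is, never becomes permanently insensitive to adding $E$. If $\mathsf T$ responds strictly to mean-preserving spreads, take $E$ to be a fair $\pm1$ coin.

With unrestricted errors, the assumption also holds for every non-constant $\mathsf T$ that is monotone in first-order dominance. Take $E=\delta_1$. If $\mathsf T(F*\delta_k)$ were constant in $k\in\mathbb Z$, then $\mathsf T$ would be constant, since every distribution lies between two such shifts of $F$.

## 3 Additive functionals

Call $\Phi:\mathscr D\to\mathbb R$ *additive* if $\Phi(F*G)=\Phi(F)+\Phi(G)$ for all $F,G\in\mathscr D$.

**Definition 3.1.** *Let $\mathcal E$ be the set of entire functions $\varphi$ that are real on $\mathbb R$, vanish at $0$, and satisfy*
$$\sup_{|\mathrm{Re}\,\zeta|\le w}|\varphi(\zeta)|\,e^{-\varepsilon|\mathrm{Im}\,\zeta|}<\infty\qquad\text{for all }w,\varepsilon>0 .$$
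*For $\varphi\in\mathcal E$ put*
$$\Phi_\varphi(F)=\lim_{\eta\downarrow0}\int_{\mathbb R}\kappa_F(a)\lambda_\eta(a)\,da,\qquad \lambda_\eta(a)=\frac1{2\pi}\int_{\mathbb R}\varphi(it)\,e^{-ita-\eta t^2/2}\,dt. \tag{1}$$

The limit exists by Lemmas A.1 and A.2. A term $y^ke^{by}$ in $\varphi$ contributes $(-1)^k$ times the $k$-th derivative of the $N(b,\eta)$ density to $\lambda_\eta$, and hence $\kappa_F^{(k)}(b)$ to $\Phi_\varphi$. Thus $\varphi(y)=y^k$ gives the $k$-th cumulant, and $\varphi(y)=(1-e^{-by})/b$ gives Kolm welfare $-\kappa_F(-b)/b$.

**Theorem 3.2.** *For an additive $\Phi:\mathscr D\to\mathbb R$ the following are equivalent.*

1. *There is an $\alpha\in(0,1]$ such that for every $w$ some $C_w$ satisfies $|\Phi(F)-\Phi(F')|\le C_w\mathrm{TV}(F,F')^\alpha$ on $\mathscr D_w$.*
2. *$\Phi$ satisfies Assumption 2.1.*
3. *$\Phi=\Phi_\varphi$ for some $\varphi\in\mathcal E$.*

*Every $\Phi_\varphi$ is additive, and it determines $\varphi$ through*
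$$\varphi(y)=\lim_{\tau\downarrow0}\tau^{-1}\Phi_\varphi\big((1-\tau)\delta_0+\tau\delta_y\big). \tag{2}$$

By (2), $\varphi$ is the local utility function at $\delta_0$ in the sense of Machina (1982). The theorem says that this one function determines the whole functional, and it says which functions occur. For example, $e^{y^2}-1$ occurs, while $|y|$, $\sin y$ and $e^{-y^2}-1$ do not.

**Remark 3.3.** Continuity alone is not enough. Let $\Phi(F)$ be the sum of $\log(1/|z|)$ over the zeros of $M_F$ in the unit disk. This functional is additive, and it is weakly continuous on each $\mathscr D_w$ by Hurwitz's theorem. It vanishes on $\mathscr D_1$ but not at a fair $\pm2$ coin. By (2) it is not of the form $\Phi_\varphi$.

## 4 Minimax regret

We say that $\mathsf T$ is *of additive type* if
$$\mathsf T=f\circ\Psi,\qquad \Psi(F)=g(\mu(F))+\Phi_\varphi(F), \tag{3}$$
where $\varphi\in\mathcal E$, the function $f$ is nondecreasing on $\Psi(\mathscr D)$, and $g$ is locally Lipschitz. With unrestricted errors we require $g=0$. In both cases
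$$\Psi(F*H)=\Psi(F)+\Phi_\varphi(H)\qquad\text{for all }F\in\mathscr D,\ H\in\mathscr N. \tag{4}$$

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold.*

1. *Suppose $\mathsf T$ is of additive type. Then (3) can be chosen with $f$ Lipschitz on every $\Psi(\mathscr D_w)$. For all sufficiently large $w$ there are $c_l,c_u>0$ such that*
$$c_l\sqrt{Kn}\le\mathcal R_n(w)\le c_u\sqrt{Kn}\qquad\text{for all }n\ge K\ge2 .$$
*The upper bound holds for every $w$.*
2. *Otherwise there is a $c_l>0$ such that $\mathcal R_n(w)\ge c_ln$ for all sufficiently large $w$, all $n$ and all $K\ge2$.*

Measurement error thus either costs at most a constant factor or makes learning impossible. In the first case no deconvolution is needed: it suffices to run a policy designed for exact data on the records, with target $\Psi$. In the second case the bound comes from two fixed instances, so even pointwise consistency is impossible.

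The theorem concerns all bounded ranges together. We do not classify the targets that can be learned for a single small $w$. The next result shows that Assumption 2.2 cannot be dropped.

**Proposition 4.2.** *Let $\mathsf T(F)=|\int e^{i\pi y}dF(y)|$, which satisfies Assumption 2.1. For unrestricted errors, $K=2$ and $w\ge1$, we have $\mathcal R_n(w)\ge c_ln^{3/4}$ for some $c_l>0$, and $\mathcal R_n(w)=o(n)$.*

### 4.1 Welfare, inequality and poverty measures

Let $\mathcal M$ be the set of finite measures $\nu$ on $\mathbb R$ with $\int e^{w|a|}d\nu(a)<\infty$ for all $w$. The integrands below are extended to $a=0$ by continuity.

**Corollary 4.3.** *Let $\mathsf T$ be non-constant and satisfy Assumption 2.1.*

1. *Let errors be unrestricted and $\mathsf T$ be nondecreasing in first-order dominance. Then $\mathcal R_n(w)=o(n)$ for every $w$ if and only if*
$$\mathsf T(F)=f\Big(\int\frac{\kappa_F(a)}a\,d\nu(a)\Big)$$
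*for a nondecreasing $f$ and a probability measure $\nu\in\mathcal M$.*
2. *Let $\mathsf T$ satisfy Assumption 2.2 and be nonincreasing under mean-preserving spreads. Then $\mathcal R_n(w)=o(n)$ for every $w$ if and only if*
$$\mathsf T(F)=f\Big(g(\mu(F))-\int\frac{\kappa_F(a)-a\mu(F)}{a^2}\,d\nu(a)\Big)$$
*for a nondecreasing $f$, a $\nu\in\mathcal M$, and a locally Lipschitz $g$ that is linear if errors are unrestricted.*

The integrand in part 2 is a multiple of a Kolm index for $a<0$, half the variance for $a=0$, and a multiple of a Kolm index of $-Y$ for $a>0$.

**Remark 4.4.** Part 1 rules out poverty measures with a fixed poverty line $z$, which depend only on the law of $\min(Y,z)$. Every real $x$ is the value of the integral at some two-point law whose upper atom exceeds $z$. Moving that atom moves the integral through a neighborhood of $x$ and leaves $\mathsf T$ unchanged. Hence $f$ would be constant.

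**Remark 4.5.** Multiplicative errors in positive outcomes are handled by taking logarithms, which preserves $\|\cdot\|_\infty$. Part 1 then yields the monotone transformations of geometric averages of Atkinson's welfare measures $(\mathbb EY^a)^{1/a}$. Theil's index is learnable too, since it equals $\kappa_F'(1)-\kappa_F(1)$ for $F$ the law of $\log Y$.

## 5 Covariates and drifting errors

Suppose now that a covariate $X_t\in[0,1]^d$ is seen before each assignment, and that covariates and potential outcomes are jointly i.i.d. As in KPV, regret is computed from the conditional laws $F^i_x\in\mathscr D_w$ at $x=X_t$, and
$$\|F^i_x-F^i_{x'}\|_\infty\le L\|x-x'\|^\gamma$$
for some $\gamma\in(0,1]$. Given the covariates, the errors are independent of each other and of the potential outcomes. Their conditional laws $G_t\in\mathscr N\cap\mathscr D_w$ may depend on $t$ and $X_t$ in any way. In the unrestricted case this includes every bounded deterministic drift.

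Let $\mathsf T=f\circ\Psi$ be as in part 1 of Theorem 4.1, and let $C$ be a Lipschitz constant of $\Psi$ on $\mathscr D_{2w}$.

**Randomized elimination.** Split $[0,1]^d$ into $P^d$ equal cubes and set $b=L(\sqrt d/P)^\gamma$. In each cube, start with $A=\{1,\dots,K\}$ and repeat for $r=1,2,\dots$:

1. Let $m_r=\lceil6\cdot4^r\log n\rceil$. Assign the next $|A|m_r$ arrivals in the cube independently and uniformly to the treatments in $A$.
2. Let $\hat F_i$ be the empirical cdf of this round's records for treatment $i$, or $\delta_0$ if there are none. With $e_r=C(3\cdot2^{-r}+b)$, remove every $i$ for which $\Psi(\hat F_i)<\max_{j\in A}\Psi(\hat F_j)-2e_r$.

**Theorem 5.1.** *There is a $c=c(\mathsf T,w,d)$ such that for $n\ge2$ this policy satisfies*
$$\mathbb ER_n\le c\big(\sqrt{KP^dn\log n}+LnP^{-\gamma}\big).$$

The choice $P=\lceil n^{1/(2\gamma+d)}\rceil$ gives the order $\sqrt{K\log n}\;n^{1-\gamma/(2\gamma+d)}$, which is the bound of KPV's Corollary 4.5 for exact data. The laws of the records need not be continuous in $x$. Taking $L=0$ and $P=1$ covers drifting errors without covariates.

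## A Proofs for Section 3

For $\delta>0$ and $R\in\mathbb R$, let $\mathcal A_{\delta,R}$ be the space of functions $\psi$ that are holomorphic near the strip $|\mathrm{Im}\,z|\le\delta$ and satisfy
$$\|\psi\|_{\delta,R}:=\sup_{|\mathrm{Im}\,z|\le\delta}|\psi(z)|e^{-R|\mathrm{Re}\,z|}<\infty .$$
A bounded sequence in $\mathcal A_{\delta,R}$ that converges locally uniformly also converges in $\|\cdot\|_{\delta,R+1}$. Write $\hat\psi(\zeta)=\int_{\mathbb R}\psi(a)e^{-\zeta a}da$.

**Lemma A.1.** *Let $\varphi\in\mathcal E$. Then $\Lambda(\psi)=\lim_{\eta\downarrow0}\int\psi\lambda_\eta$ exists and defines a bounded linear functional on each $\mathcal A_{\delta,R}$. It maps $z\mapsto e^{yz}$ to $\varphi(y)$ for real $y$, and $z\mapsto z$ to $\varphi'(0)$. If $R<0$, then*
$$\Lambda(\psi)=\frac1{2\pi}\int\varphi(it)\hat\psi(it)\,dt. \tag{5}$$

*Proof.* Put $\varphi_\eta(\zeta)=\varphi(\zeta)e^{\eta\zeta^2/2}$. By Cauchy's theorem,
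$$\lambda_\eta(a)=\frac1{2\pi i}\int_{\mathrm{Re}\,\zeta=\sigma}\varphi_\eta(\zeta)e^{-\zeta a}d\zeta\qquad\text{for every real }\sigma .$$
Hence $\lambda_\eta$ decays faster than any exponential, and Fourier inversion gives $\int e^{ya}\lambda_\eta(a)da=\varphi_\eta(y)$. This identity and its derivative at $y=0$ give the two stated values.

Let $\chi$ be the standard normal cdf. It is entire, and on horizontal strips it is bounded and has Gaussian decay to the left. Write $\psi=\psi_++\psi_-$ with $\psi_\pm(z)=\psi(z)\chi(\pm z)$, and take $\sigma=|R|+1$. By Fubini's theorem,
$$\int\psi\lambda_\eta=\sum_\pm\frac1{2\pi i}\int_{\mathrm{Re}\,\zeta=\pm\sigma}\varphi_\eta(\zeta)\hat\psi_\pm(\zeta)\,d\zeta .$$
Moving the integral that defines $\hat\psi_\pm$ to the line $\mathrm{Im}\,z=-\delta\operatorname{sgn}t$ gives
$$|\hat\psi_\pm(\pm\sigma+it)|\le c\|\psi\|_{\delta,R}\,e^{-\delta|t|}.$$
Since $\varphi$ grows subexponentially, dominated convergence yields the limit and the bound. For $R<0$ the same argument, with $\sigma=0$ and no splitting, yields (5). ∎

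**Lemma A.2.** *For $\varphi\in\mathcal E$, the functional $\Phi_\varphi$ is real, additive and satisfies Assumption 2.1. For $F_\tau=(1-\tau)F+\tau G$, the map $\tau\mapsto\Phi_\varphi(F_\tau)$ is real-analytic on $(0,1)$. Its right derivative at $0$ is $\Lambda\big((M_G-M_F)/M_F\big)$.*

*Proof.* Let $F,G\in\mathscr D_w$, $|\mathrm{Im}\,z|\le1/w$ and $a=\mathrm{Re}\,z$. Since $\cos1>1/2$,
$$\mathrm{Re}\,M_F(z)\ge\tfrac12M_F(a)\ge\tfrac12e^{-w|a|}. \tag{6}$$
Thus $\kappa_F\in\mathcal A_{1/w,1}$ and $\Phi_\varphi(F)=\Lambda(\kappa_F)$. This is real because $\lambda_\eta$ is real, and additive because $\kappa_{F*G}=\kappa_F+\kappa_G$.

Integration by parts gives $|M_G(z)-M_F(z)|\le2w|z|e^{w|a|}\|F-G\|_\infty$. As $\partial_\tau\kappa_{F_\tau}=(M_G-M_F)/M_{F_\tau}$, it follows from (6) that
$$\|\kappa_G-\kappa_F\|_{1/w,\,2w+1}\le c\|F-G\|_\infty, \tag{7}$$
which gives Assumption 2.1. The bound $|\partial_\tau^2\kappa_{F_\tau}|\le16e^{4w|a|}$ gives the derivative at $0$.

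Finally, for $\tau\in(0,1)$ the first inequality in (6) shows that $(M_G-M_F)/M_{F_\tau}$ is bounded on the strip by $2/\min(\tau,1-\tau)$. The logarithmic series for $\kappa_{F_{\tau'}}-\kappa_{F_\tau}$ in powers of $\tau'-\tau$ therefore converges in norm for $\tau'$ near $\tau$. ∎

**Proof of Theorem 3.2.** Lemma A.2 shows that 3 implies 2. With $F=\delta_0$ and $G=\delta_y$ it gives (2). Since $\|\cdot\|_\infty\le\mathrm{TV}$, statement 2 implies 1. It remains to deduce 3 from 1.

**Step 1: Reductions.** Let $U$ be uniform on $[-1,1]$. If $F_j\to F$ weakly in $\mathscr D_w$, then $F_j*U\to F*U$ in total variation by Scheffé's lemma. As $\Phi(F)=\Phi(F*U)-\Phi(U)$, the functional $\Phi$ is weakly continuous on $\mathscr D_w$.

The map $y\mapsto\Phi(\delta_y)$ is additive and locally bounded, hence linear. The mean corresponds to $\varphi(y)=y$. After subtracting a multiple of it, we may assume that $\Phi(\delta_y)=0$ for all $y$, so that $\Phi$ is translation invariant.

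**Step 2: A sum over roots.** Fix $h\in\{2^j:j\in\mathbb Z\}$. For a polynomial $Q(q)=\sum_jp_jq^j$ with $p_j\ge0$ and $p_0>0$, put
$$\ell(Q)=\Phi\Big(\sum_j\frac{p_j}{Q(1)}\,\delta_{jh}\Big).$$
Then $\ell(QQ')=\ell(Q)+\ell(Q')$.

By Pólya (1928), if a real polynomial $Q$ is positive on $[0,\infty)$, then all coefficients of $(1+q)^NQ$ are positive for large $N$. The formula $\ell(Q)=\ell((1+q)^NQ)-N\ell(1+q)$ does not depend on $N$. It extends $\ell$, with its product rule, to all such $Q$. For $r\in\Omega=\mathbb C\setminus[0,\infty)$ define
$$u(r)=\tfrac12\ell\big((q-r)(q-\bar r)\big).$$
Then $u(\bar r)=u(r)$, and counting roots with multiplicity,
$$\ell(Q)=\sum_{r:\,Q(r)=0}u(r). \tag{8}$$
One value of $N$ serves all real $Q'$ of the same degree near $Q$. Statement 1 therefore gives $|\ell(Q')-\ell(Q)|\le c\|Q'-Q\|^\alpha$ for these $Q'$, in any norm on the coefficients. In particular, $u$ is continuous.

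**Step 3: $u$ is harmonic.** Fix $r\in\Omega$ and an integer $k>2/\alpha$. For small complex $\rho$ let
$$Q_\rho(q)=\big((q-r)^k-\rho^k\big)\big((q-\bar r)^k-\bar\rho^k\big).$$
Its roots are $r+\rho e^{2\pi ij/k}$, $j=1,\dots,k$, and their conjugates, while $\|Q_\rho-Q_0\|=O(|\rho|^k)$. By Step 2,
$$\sum_{j=1}^ku(r+\rho e^{2\pi ij/k})-k\,u(r)=O(|\rho|^{k\alpha}).$$
Averaging over $\arg\rho$ shows that the mean of $u$ over the circle of radius $|\rho|$ about $r$ is $u(r)+o(|\rho|^2)$.

A continuous function with this property at every point is harmonic (Blaschke, 1916). Indeed, let $\tilde u$ be the harmonic function on a disk that has the same boundary values as $u$. Then $\pm(u-\tilde u)(r)+\varepsilon|r|^2$ has no interior maximum for any $\varepsilon>0$, and so $u=\tilde u$.

**Step 4: Decay.** Fix $\theta_0\in(0,\pi)$ and let $r=-\rho e^{i\theta}$ with $\rho>0$ and $|\theta|\le\theta_0$. Choose $N$ such that
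$$V_\theta(x)=(1+x)^N(x^2+2x\cos\theta+1)$$
has nonnegative coefficients for $\theta=\theta_0$, and hence for all $|\theta|\le\theta_0$. Then
$$2u(r)=\ell\big(V_\theta(q/\rho)\big)-N\ell(1+q/\rho).$$
The constant and leading coefficients of $V_\theta$ equal $1$, and the others are bounded. Each of the two distributions on the right therefore puts mass $1-O(\min(\rho,1/\rho))$ on a single point. Since $\Phi$ vanishes at point masses, $|u(r)|\le c\min(\rho,1/\rho)^\alpha$.

The function $s\mapsto u(-e^{hs})$ is harmonic on the strip $|\mathrm{Im}\,s|<\pi/h$ and invariant under conjugation. It is thus the real part of a holomorphic function $B_h$ that is real on $\mathbb R$. For real $s$,
$$B_h(s)=\Phi(\beta_s),\qquad\text{where }\beta_s=\frac{e^{hs}\delta_0+\delta_h}{e^{hs}+1}.$$
On every closed substrip, $\mathrm{Re}\,B_h(s)=O(e^{-\alpha h|\mathrm{Re}\,s|})$. The interior gradient estimate for harmonic functions gives the same bound for $B_h'$. Integrating vertically from the real axis gives it for $B_h$.

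**Step 5: Construction of $\varphi$.** For $|\mathrm{Re}\,\zeta|<\alpha h$ define the holomorphic functions
$$b_h(\zeta)=\int_{\mathbb R}B_h(s)e^{\zeta s}ds,\qquad \varphi_h(\zeta)=\frac\zeta\pi\sin\Big(\frac{\pi\zeta}h\Big)b_h(\zeta).$$
Shifting the line of integration shows that $b_h(\zeta)=O(e^{-\theta|\mathrm{Im}\,\zeta|})$ on $|\mathrm{Re}\,\zeta|\le\alpha h/2$, for every $\theta<\pi/h$. Hence $\varphi_h$ grows subexponentially on that strip.

On the lattice of span $h/2$, the law $\beta_s$ corresponds to the polynomial $q^2+e^{hs}$, whose roots are $-e^{(h/2)(s\pm i\pi/h)}$. By (8), for real $s$,
$$B_h(s)=B_{h/2}(s+i\pi/h)+B_{h/2}(s-i\pi/h).$$
It follows that $b_h(\zeta)=2\cos(\pi\zeta/h)\,b_{h/2}(\zeta)$, so $\varphi_h=\varphi_{h/2}$ where both are defined. The $\varphi_h$ are therefore restrictions of a single entire function $\varphi\in\mathcal E$, and $\varphi'(0)=0$.

**Step 6: $\Phi=\Phi_\varphi$.** By Lemma A.1, $\Lambda$ annihilates constants and $\Phi_\varphi(\delta_y)=y\varphi'(0)=0$. In particular, $\Phi_\varphi(\beta_s)=\Lambda\big(\log(1+e^{h(\cdot-s)})\big)$.

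By Cauchy's estimates we may differentiate twice in $s$ under $\Lambda$. This produces the logistic kernel
$$\psi_s(z)=\frac{h^2e^{h(z-s)}}{(1+e^{h(z-s)})^2},\qquad \hat\psi_s(it)=\frac{\pi t\,e^{-its}}{\sinh(\pi t/h)}.$$
Since $\varphi(it)=-(t/\pi)\sinh(\pi t/h)\,b_h(it)$, equation (5) and Fourier inversion give
$$\frac{d^2}{ds^2}\Phi_\varphi(\beta_s)=-\frac1{2\pi}\int t^2b_h(it)e^{-its}dt=B_h''(s).$$
Both $\Phi_\varphi(\beta_s)$ and $B_h(s)$ tend to zero as $s\to\pm\infty$, so they are equal.

Now apply Steps 2–4 to $\Phi-\Phi_\varphi$. Its function $B_h$ vanishes on $\mathbb R$, hence on the whole strip. By (8), $\Phi-\Phi_\varphi$ vanishes on all distributions in $\mathscr D$ that are supported by $h\mathbb Z$. Letting $h\downarrow0$ and using weak continuity completes the proof. ∎

## B Proofs for Section 4

A *reversal* consists of $F,F'\in\mathscr D$ and $H,H'\in\mathscr N$ with
$$\mathsf T(F*H)>\mathsf T(F'*H)\qquad\text{and}\qquad\mathsf T(F*H')<\mathsf T(F'*H').$$
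Write $F\succeq F'$ if $\mathsf T(F*H)\ge\mathsf T(F'*H)$ for all $H\in\mathscr N$.

**Lemma B.1.** *Let Assumptions 2.1 and 2.2 hold, and suppose there is no reversal. Then $\mathsf T$ has a representation (3) in which $f$ is Lipschitz on every $\Psi(\mathscr D_w)$ and $\Psi$ is nondecreasing with respect to $\succeq$.*

*Proof.* We write convolution as a product. The relation $\succeq$ is transitive, and it is complete because there is no reversal. It is preserved under multiplication by elements of $\mathscr N$. Its strict part $F\succ F'$ holds if and only if $\mathsf T(FH)>\mathsf T(F'H)$ for some $H\in\mathscr N$, which is an open condition on each $\mathscr D_w\times\mathscr D_w$. We write $\sim$ for indifference.

**Step 1: An Archimedean property.** By Assumption 2.2, every $F$ satisfies $FE\succ F$ or $FE\prec F$. The sets $\mathscr D_w$ are nested and connected, so the same alternative holds for all $F$. The assertion of the lemma is invariant under replacing $\mathsf T$ by $-\mathsf T$, so we may assume that $FE\succ F$.

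We claim that every $F$ satisfies $F\prec E^k$ and $FE^k\succ\delta_0$ for large $k$. Each of these two properties defines an open subset of $\mathscr D_w$ that contains $\delta_0$. These subsets are also closed. Indeed, if $F_j\to F$, then $F_jE\succ F$ and $FE\succ F_j$ for large $j$, so each property passes from $F_j$ to $F$ with $k+1$ in place of $k$. The claim follows by connectedness.

**Step 2: Construction of $\Psi$.** We follow the classical construction of Hölder (1901). Let $H\in\mathscr N$. For integers $k,l\ge0$ and $m\ge1$, call $(k-l)/m$ *lower* if $H^mE^l\succeq E^k$, and *upper* if $H^mE^l\preceq E^k$. Every rational is lower or upper, and both kinds exist by Step 1. If $(k-l)/m$ is lower and $(k'-l')/m'$ is upper, then
$$E^{km'+l'm}\preceq H^{mm'}E^{lm'+l'm}\preceq E^{k'm+lm'},$$
so $(k-l)/m\le(k'-l')/m'$.

Let $\Phi(H)$ be the real number that separates the two kinds. Then $\Phi$ is nondecreasing for $\succeq$, and $\Phi(E)=1$. Multiplying relations with a common denominator shows that $\Phi$ is additive on $\mathscr N$. It is continuous because the relation is strict, hence stable under small changes of $H$, whenever $(k-l)/m\ne\Phi(H)$.

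For $F\in\mathscr D$, Step 1 provides $k,l$ with $\delta_0\prec FE^k\prec E^l$. By connectedness, $FE^k\sim H$ for some $H\in\mathscr N$ on the segment from $\delta_0$ to $E^l$. Put $\Psi(F)=\Phi(H)-k$.

If $F\succeq F'$, $FE^k\sim H$ and $F'E^{k'}\sim H'$ with $H,H'\in\mathscr N$, then $HE^{k'}\succeq H'E^k$. Hence $\Psi$ is well defined and nondecreasing for $\succeq$. It equals $\Phi$ on $\mathscr N$, and $\Psi(FH)=\Psi(F)+\Phi(H)$ for $H\in\mathscr N$. Moreover,
$$\mathsf T(F)>\mathsf T(F')\quad\Longrightarrow\quad\Psi(F)\ge\Psi(F'). \tag{9}$$

**Step 3: $\Psi$ is Lipschitz.** Let $U$ be uniform on $[-1,1]$. For each $F'\in\mathscr D_w$ some $H\in\mathscr N$ makes $\mathsf T(F'UHE)-\mathsf T(F'UH)$ positive. This difference is weakly continuous in $F'$. By weak compactness there are a finite set $\mathscr H\subset\mathscr N$ and a $c_0>0$ such that every $F'\in\mathscr D_w$ has an $H\in\mathscr H$ with
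$$\mathsf T(F'HE)-\mathsf T(F'H)\ge c_0 .$$

Let $F,F'\in\mathscr D_w$ with $\Delta=\Psi(F)-\Psi(F')>0$. Take such an $H$ for $F'$, and put $J=\lfloor1/\Delta\rfloor+1$. Choose $E_0=\delta_0,E_1,\dots,E_J=E$ on the segment from $\delta_0$ to $E$ with $\Phi(E_j)=j/J$. Then $\Psi(F'HE_{j+1})<\Psi(FHE_j)$. By (9) and Assumption 2.1,
$$\mathsf T(F'HE_{j+1})\le\mathsf T(FHE_j)\le\mathsf T(F'HE_j)+C\|F-F'\|_\infty ,$$
where $C$ does not depend on $F$, $F'$ or $j$. Summing over $j$ gives $c_0\le(1+1/\Delta)\,C\|F-F'\|_\infty$. Thus
$$\Delta\le(2C/c_0)\|F-F'\|_\infty\qquad\text{whenever }\|F-F'\|_\infty\le c_0/(2C).$$
Subdividing segments removes the last restriction.

With unrestricted errors, $\Psi$ is additive, and Theorem 3.2 gives $\Psi=\Phi_\varphi$. With centered errors, put $g(y)=\Psi(\delta_y)=\Psi(\delta_yU)-\Phi(U)$, which is locally Lipschitz. Then $\Psi(F)-g(\mu(F))=\Phi(F\delta_{-\mu(F)})$ is additive on $\mathscr D$ and satisfies Assumption 2.1, so it equals some $\Phi_\varphi$. In both cases $\Phi_\varphi=\Phi$ on $\mathscr N$.

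**Step 4: $\mathsf T$ is a function of $\Psi$.** Suppose that $\Psi(F)=\Psi(F')$ but $\mathsf T(F)>\mathsf T(F')$. Choose $G$ with $\mathsf T(G)$ strictly between these two values. By (9) and the continuity of $\mathsf T$, the functional $\Psi$ is constant on an initial piece of the segment from $G$ to $GE$.

The term $g(\mu(\cdot))$ is constant along this segment. By the analyticity in Lemma A.2, $\Psi$ is then constant on all of it, which contradicts $\Psi(GE)=\Psi(G)+1$. Hence $\mathsf T=f\circ\Psi$, and $f$ is nondecreasing by (9).

**Step 5: $f$ is Lipschitz.** Some $H\in\mathscr N$ has $\theta=\int\varphi\,dH\ne0$. Otherwise, testing with centered two-point laws shows that $\varphi$ is linear, and then $1=\Phi_\varphi(E)=\int\varphi\,dE=0$.

Let $H_\tau=(1-\tau)\delta_0+\tau H$. The derivative of $\Phi_\varphi(H_\tau)$ at zero is $\Lambda(M_H-1)=\theta$, and $|\mathsf T(FH_\tau)-\mathsf T(F)|\le c\tau$ for $F\in\mathscr D_w$. Every sufficiently small $s$ with the sign of $\theta$ equals $\Phi_\varphi(H_\tau)$ for some $\tau\le2s/\theta$. For these $s$,
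$$|f(x+s)-f(x)|\le2c\,s/\theta\qquad\text{for all }x\in\Psi(\mathscr D_w).$$
As $\Psi(\mathscr D_w)$ is an interval, $f$ is Lipschitz on it. ∎

**Proof of Theorem 4.1.** *Part 2.* By Lemma B.1 there is a reversal. Let $\Delta>0$ be the smaller of its two gaps, and consider two instances:

- Treatment 1 has law $F*H$, all others have law $F'*H$, and the error law is $H'$.
- Treatment 1 has law $F*H'$, all others have law $F'*H'$, and the error law is $H$.

Both are admissible for large $w$, and the records of each treatment have the same law in both. The expected number $S$ of assignments to treatment 1 is therefore the same. The expected regrets are at least $\Delta(n-S)$ and $\Delta S$, and one of these is at least $\Delta n/2$.

*Part 1.* By (4), a target of additive type admits no reversal, so Lemma B.1 provides the stated representation.

For the upper bound we use Theorem 4.3 of Kock et al. (2022). It states that if a target is $C$-Lipschitz for $\|\cdot\|_\infty$ on the distributions on a compact interval, and its plug-in estimator is Borel measurable, then their F-aMOSS policy has expected regret at most $c(C)\sqrt{Kn}$. Apply this to the records, with target $\Psi$ on $\mathscr D_{2w}$. Measurability holds because $\Psi$ is weakly continuous. By (4), the $\Psi$-gaps between the $F^i*G$ equal those between the $F^i$. Since $f$ is nondecreasing and Lipschitz, the $\mathsf T$-gaps are at most a constant times these.

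The lower bound is the usual argument (Auer et al., 2002), with $G=\delta_0$. For large $w$ there are a segment $(J_\tau)_{\tau\in[0,1]}$ in $\mathscr D_w$ and $0<\tau_0<\tau_1<1$ with $\Delta=|\mathsf T(J_{\tau_1})-\mathsf T(J_{\tau_0})|>0$. Cutting $[\tau_0,\tau_1]$ into $m$ equal pieces yields two laws with $\mathsf T$-gap at least $\Delta/m$ and Kullback–Leibler divergences at most $c_1/m^2$. Take $m=\lceil\sqrt{8c_1n/K}\rceil$.

If all treatments have the worse of these laws, some treatment is assigned at most $n/K$ times in expectation. Give that treatment the better law. By the chain rule and Pinsker's inequality it is now assigned at most $n/K+n/4\le3n/4$ times in expectation. The expected regret is thus at least $\Delta n/(4m)$. ∎

**Proof of Proposition 4.2.** Let $Q_x=\frac{1+x}2\delta_0+\frac{1-x}2\delta_1$, so that $\mathsf T(Q_x)=|x|$, and set $x=(2n)^{-1/4}$. Compare
$$(F^1,F^2,G)=(Q_0,Q_x,Q_0)\qquad\text{with}\qquad(F^1,F^2,G)=(Q_{-x},Q_0,Q_x).$$
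The best treatments differ, and both gaps equal $x$. The records of treatment 2 have the same law, and those of treatment 1 have $\chi^2$-divergence $x^4$. The laws of the data are thus within total variation $1/2$, and the two expected regrets sum to at least $xn/2$.

For the upper bound, suppose that $(F^1,F^2,G)$ and $(\tilde F^1,\tilde F^2,\tilde G)$ give the same laws of records. Then $M_{F^1}M_{\tilde F^2}=M_{F^2}M_{\tilde F^1}$. Evaluating at $i\pi$ gives $\mathsf T(F^1)\mathsf T(\tilde F^2)=\mathsf T(F^2)\mathsf T(\tilde F^1)$, which excludes opposite strict rankings.

Fix $\varepsilon>0$. The sets of triples in $\mathscr D_w^3$ with $\mathsf T(F^1)-\mathsf T(F^2)\ge\varepsilon$ and with $\mathsf T(F^1)-\mathsf T(F^2)\le-\varepsilon$ are weakly compact. They therefore give disjoint compact sets of pairs of record laws, which are a positive Lévy distance apart. By the Dvoretzky–Kiefer–Wolfowitz inequality, some number $m(\varepsilon)$ of records per treatment distinguishes the two sets with error probability at most $\varepsilon$. Committing to the result gives expected regret at most $2m(\varepsilon)+2\varepsilon n$. ∎

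**Lemma B.2.** *Let $\varphi\in\mathcal E$ and $s\in\mathbb N$. Suppose that $\Phi_\varphi(G)\ge\Phi_\varphi(F)$ whenever $\int v\,dG\ge\int v\,dF$ for all smooth $v$ with $v^{(s)}\ge0$. Then $\varphi^{(s)}(y)=\int e^{ay}d\nu(a)$ for some $\nu\in\mathcal M$.*

*Proof.* Let $F_0\in\mathscr D$ have an atom at $0$. Let $U_\varepsilon$ be uniform on $[-\varepsilon,\varepsilon]$, and let $p_\varepsilon$ be a smooth probability density supported there. Adding a small positive multiple of $(-1)^sp_\varepsilon^{(s)}$ to the density of $F=F_0*U_\varepsilon$ yields a distribution $G$ that dominates $F$ in the stated sense. Lemma A.2 gives $\Lambda(z^sM_{p_\varepsilon}/M_F)\ge0$. Letting $\varepsilon\downarrow0$, we obtain $\Lambda(z^s/M_{F_0})\ge0$.

For $a\in\mathbb R$, $\eta>0$ and even $N$, take the binomial law $F_0$ whose moment generating function is proportional to $\cosh^N\big((z-a)/\sqrt{N\eta}\big)$. As $N\to\infty$, the reciprocal of this function converges to $e^{-(z-a)^2/(2\eta)}$, boundedly and locally uniformly on $|\mathrm{Im}\,z|\le1$. Hence $\Lambda(z^se^{-(z-a)^2/(2\eta)})\ge0$. By (5) and integration by parts,
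$$\int\varphi^{(s)}(it)\,e^{-\eta t^2/2}e^{-ita}\,dt\ge0\qquad\text{for all }a\in\mathbb R .$$
So the Schwartz function $\varphi^{(s)}(it)e^{-\eta t^2/2}$ is positive definite, as is its limit $\varphi^{(s)}(it)$. Bochner's theorem provides a finite measure $\nu$ with this Fourier transform. Since the transform is entire, $\nu\in\mathcal M$ and the representation extends to real $y$ (Lukacs, 1970, Theorem 7.1.1). ∎

**Proof of Corollary 4.3.** By Theorem 4.1 and Remark 2.3, regret is sublinear for every $w$ exactly when $\mathsf T$ is of additive type. For $s=1,2$, the integral in part $s$ is
$$I_s(F)=\int\!\!\int_0^1(1-x)^{s-1}\kappa_F^{(s)}(xa)\,dx\,d\nu(a).$$
It is additive, and it satisfies Assumption 2.1 by (7) and Cauchy's estimates. By Theorem 3.2, formula (2) and dominated convergence, $I_s=\Phi_{\varphi_s}$ with
$$\varphi_1(y)=\int\frac{e^{ay}-1}a\,d\nu(a),\qquad\varphi_2(y)=\int\frac{e^{ay}-1-ay}{a^2}\,d\nu(a).$$
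This proves sufficiency.

For necessity, take the representation of Lemma B.1. Both stochastic orders are preserved by convolution, so $\Psi$ inherits the monotonicity of $\mathsf T$.

In part 1, Lemma B.2 gives $\varphi=\varphi_1$ for some $\nu\in\mathcal M$. This measure is nonzero because $\mathsf T$ is not constant, so it can be normalized. In part 2, mean-preserving spreads leave $g(\mu(F))$ unchanged. Lemma B.2 applied to $-\varphi$ shows that $\varphi+\varphi_2$ is linear for some $\nu\in\mathcal M$, and the linear term is absorbed into $g$. ∎

## C Proof of Theorem 5.1

Condition on all covariates. Consider a round $r$ in some cube, and condition also on the history before it starts. This determines the active set $A$, the individuals in the round, and whether the round is completed by time $n$. Suppose it is completed, and put $\varepsilon=2^{-r}$.

For $i\in A$ let
$$\tilde F_i(y)=m_r^{-1}\sum_t1\{\pi_t=i,\ Z_t\le y\},$$
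where $t$ runs over the round. Its expectation $\bar F_i$ is the average of $F^i_{X_t}*G_t$ over the round.

Consider $\mathbb R$ and the open and closed half-lines that end at the $j\varepsilon$-quantiles of $\bar F_i$, $0<j<2^r$. On each of these sets, Bernstein's inequality shows that the masses of $\tilde F_i$ and $\bar F_i$ differ by more than $\varepsilon$ with probability at most $2e^{-m_r\varepsilon^2/3}\le2n^{-2}$. There are fewer than $2^{r+1}\le m_r$ such sets per active treatment, and hence at most $n$ over all completed rounds in all cubes. So with probability at least $1-2/n$, no such deviation occurs. The complementary event contributes at most a constant to the expected regret.

On the good event, $\|\tilde F_i-\bar F_i\|_\infty\le2\varepsilon$ and $\|\hat F_i-\tilde F_i\|_\infty\le\varepsilon$. Let $\bar G\in\mathscr N$ be the average of the $G_t$ over the round. It does not depend on $i$, and $\|\bar F_i-F^i_x*\bar G\|_\infty\le b$ for every $x$ in the cube. By (4),
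$$\big|\Psi(\hat F_i)-\Psi(F^i_x)-\Phi_\varphi(\bar G)\big|\le e_r .$$
Consequently a maximizer of $\Psi(F^i_x)$ is never removed, and every survivor of round $r$ is within $4e_r$ of it. Since $f$ is Lipschitz and $\mathsf T$ is bounded on $\mathscr D_w$, an individual treated in any round $r\ge1$ incurs regret at most $c(2^{-r}+b)$.

In a cube with $n_B$ arrivals, the terms $2^{-r}$ sum to at most
$$\inf_{\tau>0}\Big(\tau n_B+\sum_{r:\,2^{-r}>\tau}2^{-r}Km_r\Big)\le c\sqrt{Kn_B\log n}.$$
Summing over the $P^d$ cubes and applying the Cauchy–Schwarz inequality completes the proof. ∎

## References

Auer, P., N. Cesa-Bianchi, Y. Freund, and R. E. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing 32*, 48–77.

Blaschke, W. (1916). Ein Mittelwertsatz und eine kennzeichnende Eigenschaft des logarithmischen Potentials. *Berichte der Sächsischen Gesellschaft der Wissenschaften zu Leipzig 68*, 3–7.

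Cassel, A., S. Mannor, and A. Zeevi (2018). A general approach to multi-armed bandits under risk criteria. arXiv:1806.01380.

Chesher, A. and C. Schluter (2002). Welfare measurement and measurement error. *Review of Economic Studies 69*, 357–378.

Even-Dar, E., S. Mannor, and Y. Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research 7*, 1079–1105.

Goovaerts, M. J., R. Kaas, R. J. A. Laeven, and Q. Tang (2004). A comonotonic image of independence for additive risk measures. *Insurance: Mathematics and Economics 35*, 581–594.

Hölder, O. (1901). Die Axiome der Quantität und die Lehre vom Mass. *Berichte der Sächsischen Gesellschaft der Wissenschaften zu Leipzig 53*, 1–64.

Kock, A. B., D. Preinerstorfer, and B. Veliyev (2018). Functional sequential treatment allocation. arXiv:1812.09408, version of December 2018.

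Kock, A. B., D. Preinerstorfer, and B. Veliyev (2020). Functional sequential treatment allocation with covariates. arXiv:2001.10996.

Kock, A. B., D. Preinerstorfer, and B. Veliyev (2022). Functional sequential treatment allocation. *Journal of the American Statistical Association 117*, 1311–1323. Theorem numbers follow the arXiv version of July 2020.

Krishnamurthy, A., Z. S. Wu, and V. Syrgkanis (2018). Semiparametric contextual bandits. *Proceedings of ICML*.

Lukacs, E. (1970). *Characteristic Functions* (2nd ed.). Griffin.

Machina, M. J. (1982). "Expected utility" analysis without the independence axiom. *Econometrica 50*, 277–323.

Mattner, L. (1999). What are cumulants? *Documenta Mathematica 4*, 601–622.

Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica 89*, 475–506.

Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2024). Monotone additive statistics. *Econometrica 92*, 995–1031.

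Perchet, V. and P. Rigollet (2013). The multi-armed bandit problem with covariates. *Annals of Statistics 41*, 693–721.

Pólya, G. (1928). Über positive Darstellung von Polynomen. *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich 73*, 141–145.
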